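# STOCHASTIC GAMES BY LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

*Introduction.*—Two players move through positions $k=1,\dots,N$. At position $k$ they simultaneously select a row $i$ and a column $j$ from finite sets, and the second player pays the first $a^k_{ij}$. Play then passes to position $l$ with probability $p^{kl}_{ij}$, and ends with the remaining probability. Throughout we assume that, for some $M$ and some $s>0$,

$$|a^k_{ij}|\le M,\qquad p^{kl}_{ij}\ge 0,\qquad \sum_l p^{kl}_{ij}\le 1-s .$$

The game that begins at $k$ is called $\Gamma^k$, and its payoff $H^k$ is the expected sum of the payments. Strategies may be random and may use the whole past. A *stationary* strategy is a list $x=(x^1,\dots,x^N)$ of probability vectors, $x^k$ being used at every visit to $k$. We write $y$ for such a list belonging to the second player.

Shapley[1] proved that these games have values, that the values form the only solution of a certain system of equations, and that both players have optimal stationary strategies. His proof, still the standard one,[2] takes the minimax theorem as given, builds an operator from it, shows that the operator is a contraction, and identifies the fixed point by truncating the game.

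We obtain the same theorems without the minimax theorem and without any fixed-point theorem or iteration. We write down the inequalities that a solution should satisfy and minimize the sum of the squares of their violations. Two differentiations show that the minimum is zero. The sum of squares is adapted from Brown and von Neumann's treatment of matrix games;[3] earlier work is discussed further at the end.

*Existence of a Solution.*—For $v\in\mathbb R^N$, let $A^k(v)$ and $B^k(v)$ be the matrices with entries

$$a^k_{ij}+\sum_l p^{kl}_{ij}v^l\qquad\text{and}\qquad b^k_{ij}=a^k_{ij}+\sum_l p^{kl}_{ij}v^l-v^k ,$$

respectively. Inequalities between vectors, and positive parts $(\,\cdot\,)^+$, are taken componentwise, and $|\cdot|$ is Euclidean length.

LEMMA 1. *There are a vector $v$ and stationary strategies $x,y$ such that*

$$x^kB^k(v)\ge 0,\qquad B^k(v)\,y^k\le 0,\qquad k=1,\dots,N. \tag{1}$$

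*Proof:* Measure the violations of (1) by

$$r^k=(B^ky^k)^+,\qquad c^k=(-x^kB^k)^+,\qquad F(v,x,y)=\tfrac12\sum_k\bigl(|r^k|^2+|c^k|^2\bigr).$$

At a position where $|v^k|$ is largest, all components of $c^k$ (if $v^k\ge0$) or of $r^k$ (if $v^k<0$) are at least $s|v^k|-M$. So $F\to\infty$ as $|v|\to\infty$, uniformly in $x,y$, and $F$ attains its minimum. Fix a minimizing point. Since $\frac12(u^+)^2$ has derivative $u^+$,

$$dF=\sum_k\bigl[\,r^k\cdot d(B^ky^k)-c^k\cdot d(x^kB^k)\,\bigr],$$

and this cannot be negative in any admissible direction. Let $R^k$ and $C^k$ be the sums of the components of $r^k$ and $c^k$.

(a) *Vary the strategies.* Suppose that $r^k$ and $c^k$ are both nonzero for some $k$, and drop the superscript. By definition, $rBy=|r|^2$ and $xBc=-|c|^2$. Hence, if we move $y$ toward the probability vector $c/C$, or move $x$ toward $r/R$, the derivative of $F$ is respectively

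$$\frac{rBc}{C}-|r|^2\qquad\text{or}\qquad-\frac{rBc}{R}-|c|^2 .$$

Whatever the sign of $rBc$, one of these is negative. Therefore at each position $r^k=0$ or $c^k=0$.

(b) *Vary $v$.* At unit speed, raise $v^k$ at the positions where $r^k\ne0$ and lower it at all the others. Each sum $\sum_l p^{kl}_{ij}v^l$ changes at speed at most $1-s$. So at a position of the first kind, where $c^k=0$ by (a), every entry of $B^k$ falls at speed at least $s$. At a position of the second kind, where $r^k=0$, every entry rises at speed at least $s$. Consequently

$$0\le dF\le -s\sum_k\,(R^k+C^k).$$

All the $r^k$ and $c^k$ therefore vanish, which is (1). ∎

The next lemma is the usual verification argument.

LEMMA 2. *If $x^lB^l(v)\ge0$ for all $l$, then $x$ yields $H^k\ge v^k$ against every strategy, for every $k$. If $B^l(v)y^l\le0$ for all $l$, then $y$ yields $H^k\le v^k$ against every strategy, for every $k$.*

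*Proof:* Fix any two strategies in $\Gamma^k$. Let $a_t,b_t,v_t$ denote $a^l_{ij},b^l_{ij},v^l$ for the position $l$ and choices $i,j$ of step $t$, all three being zero if play has already ended. Their expectations are $O((1-s)^{t-1})$, and $Eb_t=Ea_t+Ev_{t+1}-Ev_t$. Summing over $t\ge1$ gives

$$H^k=v^k+\sum_{t\ge1}Eb_t. \tag{2}$$

Suppose the first player uses $x$. Given the past, the present position $l$ and the opponent's choice $j$, the expectation of $b_t$ is the $j$th component of $x^lB^l(v)$. Thus $Eb_t\ge0$ for all $t$. The argument for $y$ is symmetric. ∎

Now (1) says that, in the matrix game $A^k(v)$, the strategy $x^k$ secures at least $v^k$ and $y^k$ concedes at most $v^k$. In other words,

$$\operatorname{val}A^k(v)=v^k,\quad\text{and }x^k,y^k\text{ are optimal in }A^k(v),\qquad k=1,\dots,N. \tag{3}$$

The case $N=1$, $p=0$ of Lemma 1 thus shows that every matrix game has a value and optimal strategies, so this need not be assumed.

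By Lemma 1, the equations in (3) have a solution. Given any solution $v$, choose optimal $x^k,y^k$ in each $A^k(v)$. Then (1) holds, and Lemma 2 shows that $v^k$ is the value of $\Gamma^k$. In particular there is only one solution. We have proved:

THEOREM 1. *Each $\Gamma^k$ has a value $\phi^k$. The vector $\phi$ satisfies the equations*

$$\phi^k=\operatorname{val}A^k(\phi),\qquad k=1,\dots,N,$$

*and no other vector does.*

THEOREM 2. *For each $l$, let $x^l$ and $y^l$ be any optimal strategies of the matrix game $A^l(\phi)$. Then $x$ and $y$ are optimal, among all strategies, in each of $\Gamma^1,\dots,\Gamma^N$.*

*Proof:* The triple $(\phi,x,y)$ satisfies (3), hence (1), and Lemma 2 applies. ∎

*Restriction to Stationary Strategies.*—Shapley's remaining theorem follows from the same two lemmas. Let $\bar\Gamma^k$ be the game with payoff $H^k$ in which both players are confined to stationary strategies.

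THEOREM 3. *Each $\bar\Gamma^k$ has a saddle point, and its value is $\phi^k$. A stationary strategy is optimal in $\bar\Gamma^k$ if and only if it is optimal in $\Gamma^k$.*

*Proof:* The pair in Theorem 2 is a saddle point of $\bar\Gamma^k$ with payoff $\phi^k$. This gives the first sentence and the "if" part.

Conversely, let $x$ be optimal in $\bar\Gamma^k$. Averaging the payments and transition probabilities at each position $l$ with the weights $x^l$ produces a game with one row per position. Applied to that game, Lemma 1 supplies $w$ and $y$ with

$$x^lB^l(w)\ge0,\qquad x^lB^l(w)y^l\le0\qquad\text{for all }l.$$

By (2), the second inequality gives $w^k\ge H^k(x,y)\ge\phi^k$. By Lemma 2, the first shows that $x$ secures $w^k$ against every strategy. So $x$ is optimal in $\Gamma^k$. The second player is treated in the same way. ∎

*Remarks and Applications.*—1. The convergence of Shapley's iteration is now a corollary. If $\max_l|\alpha^l-\phi^l|\le\delta$, the entries of $A^k(\alpha)$ and $A^k(\phi)$ differ by at most $(1-s)\delta$. Using the strategies of Theorem 2 in $A^k(\alpha)$, we get $|\operatorname{val}A^k(\alpha)-\phi^k|\le(1-s)\delta$. Hence repeated replacement of $\alpha$ by $(\operatorname{val}A^k(\alpha))_k$ converges geometrically to $\phi$ from any start.

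2. Steps (a) and (b) use only first derivatives. They show that every point at which $F$ has no admissible direction of negative derivative solves the game. In particular, $F$ has no local minima other than its zeros.

3. The other proofs known to us have two layers: a minimax theorem, followed by an argument linking the positions. The second layer is usually the contraction principle, although Tarski's theorem on monotone maps can take its place. Kakutani's theorem also gives existence,[4] but is a much deeper tool. The simplest complete proof we know of joins a short proof of the minimax theorem, such as Loomis's half-page induction,[5] to the contraction argument and a verification like Lemma 2.

The contraction argument is itself brief once the minimax theorem and the contraction principle are granted. The saving here is in the complete proof. Lemma 1 replaces the minimax theorem, the Lipschitz estimate for "val", and the contraction principle together. It is about as long as a proof of the first of these alone, and it rests only on differentiation and the existence of a minimum on a compact set.

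4. Several ingredients have earlier sources. Squared positive parts, and motion toward the normalized positive part, come from Brown and von Neumann, whose method Nikaidô developed further.[3] Step (a) is a form of Ville's theorem of the alternative.[6] Identity (2) is a telescoped version of the reasoning behind Shapley's Theorem 2.

Optimization problems whose global optima are the solutions of a stochastic game are also known.[7] For computation, Filar and Tolwinski[8] minimize the squared residual of the equations in Theorem 1, an expression that already contains "val". Pérolat, Strub, Piot and Pietquin[9] minimize residuals in values and strategies jointly.

What we have not found in the literature is the combination of (a) and (b), which proves directly that the least-squares minimum is zero and so turns the minimization into a proof of existence.

---

[1] Shapley, L. S., "Stochastic games," *Proc. Natl. Acad. Sci. USA*, **39**, 1095–1100 (1953).

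[2] See, for example, Sorin, S., "Discounted stochastic games: the finite case," in *Stochastic Games and Applications* (A. Neyman and S. Sorin, eds.), Kluwer, 2003.

[3] Brown, G. W., and von Neumann, J., "Solutions of games by differential equations," Annals of Mathematics Studies No. 24, Princeton, 1950, pp. 73–79; Nikaidô, H., *Proc. Amer. Math. Soc.*, **10**, 205–212 (1959).

[4] Fink, A. M., *J. Sci. Hiroshima Univ. Ser. A-I*, **28**, 89–93 (1964).

[5] Loomis, L. H., *Proc. Natl. Acad. Sci. USA*, **32**, 213–215 (1946). A modern account is in von Stengel, B., "Zero-sum games and linear programming duality," arXiv:2205.11196, §5.

[6] Ville, J. (1938); see von Stengel, *op. cit.*, §4.

[7] Filar, J. A., Schultz, T. A., Thuijsman, F., and Vrieze, O. J., *Math. Programming*, **50**, 227–237 (1991).

[8] Filar, J. A., and Tolwinski, B., "On the algorithm of Pollatschek and Avi-Itzhak," in *Stochastic Games and Related Topics*, Kluwer, 1991. Their algorithm can fail to converge; see Badger, K., Huang, J., and Petrik, M., arXiv:2508.06661.

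[9] Pérolat, J., Strub, F., Piot, B., and Pietquin, O., "Learning Nash equilibrium for general-sum Markov games from batch data," AISTATS 2017, arXiv:1606.08718.
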